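# Counting the Nodes of Heuristic Search for Generalized Column Subset Selection on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A heuristic search similar to $A^*$ computes the best approximation of a matrix by $k$ of its $n$ columns together with several unrestricted vectors. We ask how many nodes it expands when the columns are independent Gaussian vectors. The number $r$ of approximating vectors is fixed and $n$ grows. We assume that the $r$th covariance eigenvalue is at least a constant fraction of the trace, and that the covariance is not close to having bounded rank. For every Schatten $p$-norm with $1\le p<\infty$ we determine the exponent of $n$ in the node count. With high probability the count is at most $n^{k/4+o(1)}$ in the Frobenius norm and $n^{0.385k}$ in the nuclear norm. The sharp forms of both bounds are attained by a spiked covariance. In the spectral norm the count is bounded in probability, provided that eigenvalue $r+1$ is separated from its neighbors. In the Frobenius norm we also show that $n+o(n)$ evaluations of the heuristic find the exact optimum with high probability, though without a certificate.

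## 1 Introduction

Let $X$ be an $m\times n$ matrix and let $\Theta$ be a unitarily invariant norm. The double low-rank representation (**DLRR**) of (Shah et al. 2018; He et al. 2019) combines a selection $S$ of $r_1$ columns of $X$ with a matrix $V$ of $r_2$ unrestricted columns. Its optimal error is

$$e^*=\min_{S,A_1,V,A_2}\Theta(X-SA_1-VA_2),\qquad S\subset X,\ |S|=r_1,\ |V|=r_2. \tag{1}$$

We write $k=r_1$ and $r=r_1+r_2$. The case $r_2=0$ is the Column Subset Selection Problem (CSSP), which is NP-hard (Shitov 2021).

These papers compute $e^*$ by a best-first search, building on (Arai, Maung, and Schweitzer 2015; Arai et al. 2016). They prove guarantees on accuracy and study the speed experimentally. Without pruning, the search would expand on the order of $n^{k-1}$ nodes. This leaves a basic question: **how much does the heuristic prune on typical data, and how does this depend on the data and on the norm?** We answer it for Gaussian columns. As far as we know, no bound with an exponent below $k-1$ was known for such data, even for the CSSP.

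Best-first search has been analyzed on abstract random trees (Huyn, Dechter, and Pearl 1980; Karp and Pearl 1983; Smith 1984). Dey, Dubey, and Molinaro (2021) analyze it on random integer programs by bounding the optimality gap and counting what lies within that gap. We follow the same plan, but need matching upper and lower counts for a heuristic defined by eigenvalues. The average-case study of the CSSP in (Song, Woodruff, and Zhong 2019) concerns approximation in the entrywise $\ell_1$ norm, not exact search.

## 2 The algorithm

The nodes are column subsets, and a child is obtained by adding one column. The search starts at the empty subset and repeatedly takes the fringe node with the smallest value of a heuristic $f'$. If this node has $k$ columns, it is returned. Otherwise it is *expanded*: it is closed, and its unseen children join the fringe. We denote the number of expanded nodes by $N$. Each expansion needs at most $n$ evaluations of $f'$.

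### 2.1 Heuristic functions

Let $Q_S$ be the orthogonal projection on the complement of the span of $S$. The heuristic $f(S)$ is the smallest error achievable with $S$ and $r-|S|$ unrestricted vectors. The heuristic $g(S)$ allows only $r_2$ such vectors. For the Schatten $p$-norm (Golub, Hoffman, and Stewart 1987; He et al. 2019),

$$f(S)^p=\sum_{i>r-|S|}\sigma_i(Q_SX)^p,\qquad g(S)^p=\sum_{i>r_2}\sigma_i(Q_SX)^p. \tag{2}$$

The nuclear norm is $p=1$ and the Frobenius norm is $p=2$. In the spectral norm, $f(S)=\sigma_{r-|S|+1}(Q_SX)$.

Unless stated otherwise, $f'=f$. This function is nondecreasing along edges and equals the error when $|S|=k$. The search is therefore optimal. It expands every node with $|S|<k$ and $f(S)<e^*$, and no node with $f(S)>e^*$.

### 2.2 The number of expanded nodes

The columns of $X$ are independent $\mathcal N(0,\Sigma)$ vectors. The parameters $r_1\ge1$, $r_2\ge0$ and $p$ are fixed and $n\to\infty$. Both $m$ and $\Sigma$ may depend on $n$. Without loss of generality $\Sigma$ is positive definite with trace 1. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=0$ for $i>m$. We use two assumptions.

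- **(A)** $\lambda_r\ge c$ for a constant $c>0$.
- **(B)** For every fixed $b$, $\ \sum_{i>b}\lambda_i\ge n^{-o(1)}$.

They hold for any fixed positive summable spectrum, truncated at $m\to\infty$ and normalized. They require no eigenvalue gap. "With high probability" (w.h.p.) means with probability tending to 1.

Put $q=p/2$. For finite nonnegative sequences $a,w$, let $A=\operatorname{diag}(a)$ and $z_b=\sqrt{a_bw_b}$, and define

$$D(a,w)=\operatorname{tr}(A+zz^T)^q-\operatorname{tr}A^q .$$

With independent standard exponential variables $E_0,E_1,\dots$ and $1\le b\le m/2$, define

$$I(u)=-\log\Pr\big[D\big((\lambda_{2b})_b,(E_b/E_0)_b\big)\le u\big]. \tag{3}$$

We will show that $e^{-I(u)}$ is essentially the probability that one more column increases $f^p$ by at most $n^qu$. In the Frobenius norm there is a closed form:

$$I(u)=\sum_{b\ge1}\log(1+\lambda_{2b}/u). \tag{4}$$

**Theorem 1.** Assume (A), (B) and $1\le p<\infty$. Define $u_n$ by $I(u_n)=\log n$. Then

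$$\frac{\log N}{\log n}-\max_{0\le j<k}\gamma_j\to0\ \text{ in probability},\qquad \gamma_j=j\Big(1-\frac{I(ku_n/j)}{\log n}\Big),\quad\gamma_0=0 .$$

The exponent does not depend on $r_2$. To bound it for all covariances at once, put

$$\beta=\max(1,2/p),\qquad \Gamma_k(\theta)=\max_{0\le j<k}\,j\big(1-(j/k)^\theta\big).$$

The *spiked covariance* has $m=n$, with $r$ eigenvalues equal to $1/(2r)$ and the rest equal to $1/(2(n-r))$. It satisfies (A) and (B).

**Theorem 2.** Assume (A), (B) and $1\le p<\infty$. Then w.h.p. $N\le n^{\Gamma_k(\beta)+o(1)}$. For the spiked covariance, w.h.p. $N=n^{\Gamma_k(2/p)+o(1)}$, so the bound is sharp for $1\le p\le2$.

In particular, the largest Frobenius exponent is $\Gamma_k(1)=\lfloor k^2/4\rfloor/k\le k/4$. The largest nuclear exponent is $\Gamma_k(2)\le2k/(3\sqrt3)<0.385k$. The spectral norm behaves differently.

**Theorem 3.** Let $\Theta$ be the spectral norm. In place of (A) and (B), assume $\lambda_r-\lambda_{r+1}\ge c$ and $\lambda_{r+1}-\lambda_{r+2}\ge c$. For every $\delta>0$ there is a constant $B$ such that $\Pr[N\le B]\ge1-\delta$ for all large $n$.

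In the Frobenius norm, finding the optimum is much cheaper than the search that certifies it.

**Theorem 4.** Assume (A), (B) and $p=2$, and fix $0<\delta<1$. W.h.p., every optimal selection is contained in the $\lceil n^\delta\rceil$ columns $x$ with the smallest values of $f(\{x\})$.

Taking $\delta=1/(2k)$ and trying all $k$-subsets of this list gives the exact optimum w.h.p., using $n+O(\sqrt n)$ evaluations of $f$. This resembles the "core" algorithms for random knapsack problems (Goldberg and Marchetti-Spaccamela 1984).

Our analysis also covers the weighted, suboptimal variant of (Shah et al. 2018).

**Proposition.** Assume (A), (B) and $1\le p<\infty$, and fix $\epsilon>0$. With $f'=f+\epsilon g$, w.h.p. $N=k$. That is, the search never backtracks.

## 3 Examples

Take the Frobenius norm and $m=n$. Suppose $\lambda_i\propto i^{-\alpha}$ with $\alpha>1$. Viewing (4) as a Riemann sum gives $I(u)\sim Cu^{-1/\alpha}$ whenever $u\to0$ and $u\ge n^{-o(1)}$. By Theorem 1 the exponent is $\Gamma_k(1/\alpha)$. If the eigenvalues decay geometrically, then $I(u)\sim C\log^2(1/u)$ and the exponent is 0.

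| Norm | Covariance | Exponent of $N$ | Value at $k=12$ |
|---|---|---|---|
| any, without pruning | any | $k-1$ | 11 |
| nuclear | spiked | $\Gamma_k(2)$ | 4.62 |
| Frobenius | spiked | $\Gamma_k(1)$ | 3 |
| Frobenius | $\lambda_i\propto i^{-2}$ | $\Gamma_k(1/2)$ | 1.77 |
| Frobenius | geometric decay | 0 | 0 |
| spectral | as in Theorem 3 | 0 | 0 |

These are limits, not measurements. The $o(1)$ terms may decay slowly, and we make no claim for growing $k$ or for non-Gaussian data.

## 4 Proofs

Constants $C$ do not depend on $n$ or $\Sigma$. They may depend on $p,r,c$ and on other fixed parameters. Put $\bar q=\max(1,q)$. Sections 4.1 to 4.4 assume (A), (B) and $p<\infty$.

### 4.1 The functions $D$ and $I$

A coordinate with $w_b=0$ can be deleted without changing $D$. Coordinates with equal $a_b$ can be merged by adding their weights.

**Lemma 1.**

(a) $D$ is nondecreasing in each $a_b$ and each $w_b$.

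(b) $D(a,w/\kappa^\beta)\le D(a,w)/\kappa$ for $\kappa\ge1$.

(c) Let $\sum a_b\le1$. Then $D\le(1+|z|^2)^q$. If $D\le1$, then $|z|^2\le CD^{1/\bar q}$.

(d) Let $\sum a_b\le1$ and $z=(z',z'')$. Let $D'$ be the value obtained by replacing $z''$ with 0. If $D'\le1$ and $|z''|\le1$, then $D\le D'+C|z''|$.

**Proof.** By interlacing, $D$ is the integral of $qy^{q-1}$ over a subset of $[0,1+|z|^2]$ of measure $|z|^2$. This gives the upper bound in (c). It also gives $D\ge|z|^{2q}$ for $q\ge1$, and $D\ge q|z|^2(1+|z|^2)^{q-1}$ for $q<1$. This proves (c).

Let $q<1$. The identity $y^q=c_q\int_0^\infty\log(1+y/s)s^{q-1}ds$ and the matrix determinant lemma give

$$D=c_q\int_0^\infty\log\Big(1+\sum_b\frac{a_bw_b}{a_b+s}\Big)s^{q-1}\,ds .$$

This shows (a). It also shows $D(a,w/t)\le D(a/t,w)=t^{-q}D(a,w)$ for $t\ge1$, which is (b). Subadditivity of $\log(1+y)$ gives $D\le D'+|z''|^{2q}$, which implies (d).

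Let $q\ge1$ and $B=A+zz^T$. At fixed $w$, the derivative of $D$ in $\log a_b$ is $q((B^q)_{bb}-a_b^q)$. It is nonnegative, since $(B^q)_{bb}\ge(B_{bb})^q$. Next, $\operatorname{tr}B^q$ is the $p$th power of the Schatten norm of the matrix $[A^{1/2}\ z]$. It is thus convex and even in each $z_b$, which completes (a). The triangle inequality for this norm, together with (c), gives (d). Finally, $D(a,tw)$ is convex in $t$ and vanishes at $t=0$, which gives (b). ∎

Delete the coordinates $b\le\ell$ from (3). By Lemma 1, the resulting event has the form $E_0\ge\tau_\ell(u)$, where $\tau_\ell(u)$ depends only on $(E_b)_{b>\ell}$. In particular

$$e^{-I(u)}=\mathbb E\,e^{-\tau_0(u)} .$$

For $p=2$ we have $\tau_0(u)=\sum_b\lambda_{2b}E_b/u$, which proves (4).

Call a sequence $u=u(n)$ *moderate* if $I(u)/\log n$ stays between two positive constants.

**Lemma 2.**

(a) $I$ is convex and decreases strictly from $\infty$ to $0$.

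(b) $I(u/\kappa)\le\kappa^\beta I(u)$ for $\kappa\ge1$.

(c) A moderate sequence satisfies $u\to0$ and $u\ge n^{-o(1)}$.

(d) For fixed $\ell$ and moderate $u$, $\ \mathbb E\,e^{-\tau_\ell(u)}=e^{-I(u)}n^{o(1)}$.

By (b), constant multiples of a moderate sequence are moderate. Also, multiplying a moderate $u$ by $1+o(1)$ changes $I(u)$ by $o(\log n)$.

**Proof.** (a) Suppose first that the $\lambda_{2b}$ are distinct. Put $\alpha_0=0$ and $\alpha_b=1/\lambda_{2b}$. By the secular equation, the reciprocals $\nu_i$ of the eigenvalues of $A+zz^T$ are the roots of $\sum_{b\ge0}E_b/(\nu-\alpha_b)=0$.

The vector $(E_b/\sum_lE_l)_b$ is uniform on the simplex. The Dixon–Anderson formula (Anderson 1991) says that the roots then have density proportional to $\prod_{i<l}(\nu_l-\nu_i)$ on the box $\alpha_{i-1}<\nu_i<\alpha_i$. This density is log-concave, and $D=\sum_i\nu_i^{-q}-\operatorname{tr}A^q$ is convex in $\nu$. Marginals of log-concave functions are log-concave (Prékopa 1973), so $\Pr[D\le u]$ is log-concave in $u$.

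By Lemma 1(b,c), $D$ decreases strictly from $\infty$ to $0$ as $E_0$ increases. Its distribution therefore has no atoms and has support $[0,\infty)$. This gives strict monotonicity and the two limits. It also extends convexity to repeated eigenvalues by continuity.

(b) Lemma 1(b) gives $\tau_0(u/\kappa)\le\kappa^\beta\tau_0(u)$. Apply Jensen's inequality.

(c) By (4), $\Pr[|z|^2\le1]\ge1/e$. Lemma 1(c) then gives $I(2^q)\le1$. By (b), $I(u)\le(2^q/u)^\beta$ for $u\le2^q$, so moderate sequences tend to 0.

In the other direction, Lemma 1(c) and (4) give, for $u\le1$,

$$I(u)\ge\sum_b\log\big(1+\lambda_{2b}/(Cu^{1/\bar q})\big).$$

Fix $L$ and split the indices $b$ into residue classes modulo $L$. In each class, $\sum\lambda_{2b}\ge(2L)^{-1}\sum_{i\ge2L}\lambda_i\ge n^{-o(1)}$. Applying $\prod(1+y_b)\ge1+\sum y_b$ within each class gives

$$I(n^{-\delta})\ge(L\delta/\bar q-o(1))\log n\qquad\text{for every fixed }\delta>0 .$$

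Since $L$ is arbitrary, a moderate sequence eventually exceeds $n^{-\delta}$.

(d) We have $\tau_\ell\le\tau_0$, which gives one inequality. For the other, consider the event that $E_0\ge\max(1,\tau_\ell(u))$ and $E_b\le u^4$ for $1\le b\le\ell$. Its probability is at least $e^{-1}(u^4/2)^\ell\,\mathbb Ee^{-\tau_\ell(u)}$. On this event $D\le u+Cu^2$, by Lemma 1(d). Now use (b) and (c). ∎

### 4.2 Adding one column

For a positive semidefinite matrix $M$, define

$$\Phi_M(S)=\sum_{i\ge1}\big[\lambda_{r-|S|+i}(Q_SMQ_S)^q-\lambda_{r+i}(M)^q\big].$$

Let $\hat\Sigma=XX^T/n$, and write $\Phi=\Phi_\Sigma$ and $\hat\Phi=\Phi_{\hat\Sigma}$. By (2),

$$f(S)^p=f(\emptyset)^p+n^q\hat\Phi(S).$$

**Lemma 3.** Put $\zeta=n^{-1/25}$. W.h.p., $|\hat\Phi(S)-\Phi(S)|\le\zeta$ for all $S$ with $|S|\le k$.

**Proof.** We have $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le3/n$ and $\operatorname{Var}(\operatorname{tr}\hat\Sigma)\le2/n$. So w.h.p.

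$$\|\hat\Sigma-\Sigma\|_2\le n^{-1/3},\qquad\operatorname{tr}\hat\Sigma\le2. \tag{5}$$

By interlacing, the $i$th term of $\Phi_M$ lies between 0 and $\lambda_i(M)^q-\lambda_{r+i}(M)^q$. For either matrix, the terms with $i>L$ therefore sum to at most $r(2/L)^q$. By Weyl's inequality and $q\ge1/2$, each of the first $L$ terms differs by $O(n^{-1/6})$ between the two matrices. Take $L=\lceil n^{1/12}\rceil$. ∎

By Lemma 2(c), $\zeta$ is negligible relative to every moderate sequence. The next lemma is the main step. It shows that the cost of a new column is essentially independent of the columns already selected.

**Lemma 4.** Let $S$ be a fixed set of $j<k$ linearly independent vectors. Let $x\sim\mathcal N(0,\Sigma)$ and $\Delta=\Phi(S\cup\{x\})-\Phi(S)$. Then $\Delta\ge0$. For moderate $u$, uniformly in $S$,

$$\Pr[\Delta\le u]=e^{-I(u)}n^{o(1)} .$$

**Proof.** Let $\mu_1\ge\dots\ge\mu_d$, with $d=m-j$, be the eigenvalues of $Q_S\Sigma Q_S$ on $S^\perp$. Then $\lambda_{b+j}\le\mu_b\le\lambda_b\le1/b$. With $\rho=r-j\ge1$, we have $\mu_\rho\ge c$.

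In the corresponding eigenbasis, $Q_Sx$ has coordinates $\sqrt{\mu_b}\,\xi_b$, with independent standard normal $\xi_b$. Projecting out this vector leaves eigenvalues $\mu_i'\in[\mu_{i+1},\mu_i]$ for $i<d$, and

$$\Delta=\sum_{i\ge\rho}\big((\mu_i')^q-\mu_{i+1}^q\big)\ge0 .$$

*Step 1: comparison with $D$.* We prove two deterministic inequalities, (7) and (8). By continuity, we may assume that the $\mu_b$ are distinct and the $\xi_b$ are nonzero. Cramer's rule gives

$$h(y):=\sum_b\frac{\mu_b\xi_b^2}{\mu_b-y}=|Q_Sx|^2\,\frac{\prod_{i<d}(\mu_i'-y)}{\prod_{b\le d}(\mu_b-y)} .$$

For $\rho\le s<d$, factor $h=HF$, where $F(y)=\prod_{i=s}^{d-1}\frac{\mu_i'-y}{\mu_{i+1}-y}$. Comparing residues gives

$$F(y)=1+\sum_{b>s}\frac{z_b^2}{\mu_b-y},\qquad z_b^2=\frac{\mu_b\xi_b^2}{H(\mu_b)},\qquad H(y)=\sum_{i\le s}\frac{\mu_i\xi_i^2}{F(\mu_i)(\mu_i-y)} .$$

For $i\le s$, the product form shows $0<F(\mu_i)\le1$. Hence $H(\mu_b)\ge\xi_1^2>0$ for $b>s$. The sum form shows

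$$F(\mu_i)\ge1-|z|^2/(\mu_s-\mu_{s+1})\qquad(i\le s).$$

The zeros $\mu_s',\dots,\mu_{d-1}'$ of $F$ are the eigenvalues of $\operatorname{diag}(\mu_b)_{b>s}+zz^T$. Therefore

$$\Delta\ge D\big((\mu_b)_{b>s},(\xi_b^2/H(\mu_b))_{b>s}\big),\quad\text{with equality if }s=\rho. \tag{6}$$

Taking $s=\rho$ and using Lemma 1(a), we obtain

$$\Delta\le D\big((\mu_b)_{b\ge2},(\xi_b^2/\xi_1^2)_{b\ge2}\big). \tag{7}$$

For a lower bound, note that $\mu_\rho\ge c$ and $\mu_{\lceil2/c\rceil}\le c/2$. So some $s$ with $\rho\le s<\lceil2/c\rceil$ has $\mu_s-\mu_{s+1}\ge c_1$, for a constant $c_1>0$. Fix $0<\eta<1$ and an even constant $t\ge\max(\lceil2/c\rceil,1/(\eta c_1))$. Put $T=\sum_{i\le t}\xi_i^2$.

If $\Delta$ is below a sufficiently small constant, then (6) and Lemma 1(c) give $|z|^2\le\eta c_1$. Hence $F(\mu_i)\ge1-\eta$ for $i\le s$. For $i\le s$ and $b>t$ we also have $\mu_b\le\eta c_1\le\eta\mu_i$. Thus $H(\mu_b)\le(1-\eta)^{-2}T$ for $b>t$, and

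$$\Delta\ge D\big((\mu_b)_{b>t},((1-\eta)^2\xi_b^2/T)_{b>t}\big). \tag{8}$$

*Step 2: lower bound on the probability.* In (7), raise $\mu_{2b}$ and $\mu_{2b+1}$ to $\lambda_{2b}$ and merge them. Supply any missing coordinates with fresh normal variables. Half the sum of two squared normals is a standard exponential, so $\Delta\le u$ whenever $\xi_1^2/2\ge\tau_0(u)$. We have $\Pr[\xi_1^2/2\ge y]\ge C^{-1}e^{-(1+\eta)y}$ for all $y\ge0$. Jensen's inequality gives

$$\Pr[\Delta\le u]\ge C^{-1}\mathbb Ee^{-(1+\eta)\tau_0(u)}\ge C^{-1}e^{-(1+\eta)I(u)} .$$

*Step 3: upper bound on the probability.* Put $\ell=t/2+k$. For $\ell<b\le m/2$, the indices $2b-2k-1$ and $2b-2k$ lie in $(t,d]$, and their eigenvalues are at least $\lambda_{2b}$. In (8), lower both eigenvalues to $\lambda_{2b}$ and merge them. Delete all unpaired coordinates.

For large $n$, the event $\Delta\le u$ then implies $T/2\ge(1-\eta)^2\tau_\ell(u)$, where $\tau_\ell(u)$ is independent of $T$. We have $\Pr[T/2\ge y]\le Ce^{-(1-\eta)y}$. Jensen's inequality gives

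$$\Pr[\Delta\le u]\le C\big(\mathbb Ee^{-\tau_\ell(u)}\big)^{(1-\eta)^3}.$$

Apply Lemma 2(d), and let $\eta\to0$ in Steps 2 and 3. ∎

### 4.3 Counting subsets

**Lemma 5.** Let $v$ be moderate and $1\le j\le k$. Let $Z$ be the number of $j$-subsets with $\Phi(S)\le jv$.

(a) $\mathbb EZ\le(ne^{-I(v)})^jn^{o(1)}$.

(b) Suppose $I(v)\le(1-\eta)\log n$ for a fixed $\eta>0$. Then w.h.p. $Z\ge(ne^{-I(v)})^jn^{-o(1)}$. Also, w.h.p. every node with fewer than $k$ columns has a child whose value of $\Phi$ is larger by at most $v$.

**Proof.** (a) Order the subset and write $\Phi(S)=\Delta_1+\dots+\Delta_j$ as a sum of successive increments. Fix $\eta>0$ and round each $\Delta_l$ up to a positive multiple $v_l$ of $\eta v$. When $\Phi(S)\le jv$, only boundedly many vectors $(v_l)$ can occur. Their entries are moderate, and $\sum v_l\le j(1+\eta)v$. Applying Lemma 4 conditionally, one column at a time, gives

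$$\Pr[\Delta_l\le v_l\text{ for all }l]\le e^{-\sum_lI(v_l)}n^{o(1)}. \tag{9}$$

By convexity, $\sum_lI(v_l)\ge jI((1+\eta)v)$. Sum over subsets and vectors, use Lemma 2(b), and let $\eta\to0$.

(b) Split the columns into $k$ nearly equal batches. Condition on the columns of a node $S$ with $|S|<k$. In each batch, the number of other columns with increment at most $v$ is binomial, with mean $n^{1+o(1)}e^{-I(v)}\ge n^{\eta/2}$. By the Chernoff bound and a union bound, w.h.p. all these counts are at least half their means. This gives the second claim. Choosing the $l$th column from the $l$th batch gives the first. ∎

### 4.4 Proofs of Theorems 1, 2, 4 and the Proposition

**Proof of Theorem 1.** Fix a small $\eta>0$. Define $v_-<u_n<v_+$ by

$$I(v_-)=(1+\eta)\log n,\qquad I(v_+)=(1-\eta)\log n .$$

Apply Lemma 5 with $j=k$, using part (a) at $v_-$ and part (b) at $v_+$. With Lemma 3, w.h.p.

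$$kv_--\zeta\le\min_{|S|=k}\hat\Phi(S)\le kv_++\zeta. \tag{10}$$

For $\kappa\ge1$, convexity gives $I(\kappa v_-)-I(\kappa v_+)\le\kappa\,(I(v_-)-I(v_+))$. Hence, for $1\le j<k$,

$$j\,\big|I(kv_\pm/j)-I(ku_n/j)\big|\le2k\eta\log n. \tag{11}$$

Every expanded node has $\Phi(S)\le kv_++2\zeta$. By Lemma 5(a), (11) and Markov's inequality, w.h.p. at most $n^{\gamma_j+3k\eta}$ expanded nodes have size $j$.

Conversely, every node of size $j<k$ with $\Phi(S)\le kv_--3\zeta$ is expanded. Take $j$ maximizing $\gamma_j$. If $\gamma_j\ge4k\eta$, then (11) shows that $v=(kv_--3\zeta)/j$ satisfies the hypothesis of Lemma 5(b). Thus w.h.p. $N\ge n^{\gamma_j-3k\eta}$. If $\gamma_j<4k\eta$, then $N\ge1\ge n^{\gamma_j-4k\eta}$. Since $\eta$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 2.** Lemma 2(b) gives $I(ku_n/j)\ge(j/k)^\beta\log n$. With Theorem 1, this proves the upper bound.

For the spiked covariance, delete the coordinates $b\le r$ from (3). The remaining $d=\lfloor n/2\rfloor-r$ coordinates all have eigenvalue $\sigma=1/(2(n-r))$. Merging them gives

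$$D=\sigma^q\big((1+W)^q-1\big),\qquad W=\sum_{b>r}E_b/E_0,\qquad\Pr[W\le y]=(1+1/y)^{-d}.$$

A moderate $u$ satisfies $u/\sigma^q\to\infty$. The event $D\le u$ is therefore $W\le y$, with $y=(1+o(1))u^{1/q}/\sigma$. By Lemma 2(d), $I(u)=(\tfrac14+o(1))u^{-2/p}$. Hence $\gamma_j\to j(1-(j/k)^{2/p})$. ∎

**Proof of Theorem 4.** The case $k=1$ is immediate, so let $k\ge2$. Define $v$ by $I(v)=(1-\delta/2)\log n$. By Lemma 5(a), w.h.p. fewer than $n^\delta$ columns have $\Phi(\{x\})\le v+2\zeta$. By Lemma 3, it suffices to show that each column of an optimal selection has $\Phi(\{x\})\le v$.

Take $v_+$ as above, with $\eta\le\delta/12$ to be chosen. By (10), it is enough to rule out ordered $k$-tuples with

$$\Delta_1>v,\qquad\sum_l\Delta_l\le kv_++2\zeta .$$

Round the increments up to positive multiples $v_l$ of $\eta v_+$. Put $\bar v=(1+2\eta)v_+$ and $t_l=v_l/\bar v$. For large $n$, $\sum t_l\le k$. Lemma 2(b) gives $I(\bar v)\ge(1-3\eta)\log n$. Since $v_1>v$,

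$$I(\bar v)-I(v_1)\ge(\delta/4)\log n,\qquad t_1\ge I(\bar v)/I(v_1)\ge1+\delta/4 .$$

By (4), $I(u)$ is convex as a function of $\log u$. With $s=-\bar vI'(\bar v)$, it follows that $I(v_l)\ge I(\bar v)-s\log t_l$ for all $l$. The case $l=1$, with $t_1\le k$, gives $s\ge\delta\log n/(4\log k)$.

Let $\psi(t)=t-1-\log t\ge0$. Since $\sum t_l\le k$, we have $-\sum\log t_l\ge\sum\psi(t_l)\ge\psi(1+\delta/4)$. Therefore

$$\sum_lI(v_l)\ge(k-3k\eta+c_2)\log n,\qquad c_2=\frac{\delta\,\psi(1+\delta/4)}{4\log k}>0 .$$

Choose $\eta<c_2/(3k)$. By (9), the expected number of such tuples tends to 0. ∎

**Proof of the Proposition.** For a node $S$ with $j<k$ columns, put $a=f(S)^p/n^q$ and $b=g(S)^p/n^q$. By (2),

$$b-a=\sum_{i=r_2+1}^{r-j}\lambda_i(Q_S\hat\Sigma Q_S)^q .$$

By (5) and interlacing, each term lies in $[(c/2)^q,2^q]$. In particular $b\le C(1+a)$. Passing to a child removes the last term and does not increase the others.

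By Lemmas 3 and 5(b), w.h.p. every such node has a child with values $a'\le a+o(1)$, uniformly over nodes. For this child $b'\le b-c_3$, with a constant $c_3>0$. Consequently

$$b^{1/p}-(b')^{1/p}\ge\frac{c_3}{p}\,b^{1/p-1},\qquad(a')^{1/p}-a^{1/p}\le o(1)(1+a)^{1/p-1}\le o(1)\,b^{1/p-1}.$$

So this child has a strictly smaller value of $f+\epsilon g$ than $S$. A node is expanded only when it is minimal in the fringe. Hence the next node taken is always one of its children. ∎

### 4.5 Proof of Theorem 3

We work on the event (5), whose proof uses neither (A) nor (B). On this event the eigenvalues $\hat\lambda_b$ of $\hat\Sigma$ have both assumed gaps at least $c/2$.

The distribution of $X$ is invariant under right multiplication by orthogonal matrices. We may therefore take its right singular vectors $v_b\in\mathbb R^n$ to be a uniformly random orthonormal family, independent of $\hat\Sigma$. Put $\xi_{ib}=\sqrt n\,v_b(i)$. For $\hat\lambda_{r+1}<\theta<\hat\lambda_r$, define

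$$H_S=S^T(\hat\Sigma-\theta I_m)^{-1}S=\sum_b\frac{\hat\lambda_b}{\hat\lambda_b-\theta}\,\xi_{Sb}\xi_{Sb}^T,\qquad\xi_{Sb}=(\xi_{ib})_{i\in S}.$$

The quadratic form $\hat\Sigma-\theta I_m$ has $r$ positive eigenvalues. If $H_S$ is nonsingular, the subspaces $(\hat\Sigma-\theta I_m)^{-1}\operatorname{span}S$ and $S^\perp$ are complementary, and they are orthogonal for this form. By the law of inertia, the number of eigenvalues of $Q_S\hat\Sigma Q_S$ above $\theta$ is $r$ minus the number of positive eigenvalues of $H_S$. Hence

$$H_S\succ0\ \Rightarrow\ f(S)^2\le n\theta,\qquad\qquad H_{\{x_i\}}<0\ \Rightarrow\ f(\{x_i\})^2>n\theta. \tag{12}$$

Generate $v_{r+1},v_1,\dots,v_r$, in this order, by applying Gram–Schmidt to independent standard normal vectors $\omega_0,\omega_1,\dots,\omega_r$. Their normalized inner products are of order $n^{-1/2}$ and their entries are $O(\sqrt{\log n})$. So w.h.p., uniformly in $i$,

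$$\xi_{i,r+1}=(1+o(1))\,\omega_0(i),\qquad\xi_{ib}=\omega_b(i)+o(1)\quad(b\le r).$$

Write $Y_i=(\omega_1(i),\dots,\omega_r(i))$.

*An upper bound on $e^*$.* Fix a large $K$. Choose a constant $L=L(K)$ large enough that the following holds with probability at least $1-1/K$: for each $l\le k$, some index $i_l$ satisfies $|Y_{i_l}-Ke_l|\le1$ and $|\omega_0(i_l)|\le L/n$. This is possible because each index qualifies independently, with probability at least a constant depending on $K$ times $L/n$.

Let $S$ consist of these $k$ distinct columns, and put $\theta=\hat\lambda_{r+1}+L^2/n^2$. We bound the three parts of $H_S$.

- The terms with $b\le r$ have coefficients at least 1. Their sum has smallest eigenvalue at least $(K-2\sqrt k)^2\ge K^2/4$.
- The term with $b=r+1$ has norm at most $4k$.
- The remaining terms have total norm at most $(2/c)\sum_{b>r+1}\hat\lambda_b|\xi_{Sb}|^2$. Given $\hat\Sigma$ and $\omega_0,\dots,\omega_r$, each $\xi_{ib}^2$ here has mean at most $n/(n-r-1)\le2$. By Markov's inequality, the total is at most $K$ with probability at least $1-8k/(cK)$.

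For large $K$, these bounds give $H_S\succ0$. By (12), $(e^*)^2\le n\theta$ with probability at least $1-C/K-o(1)$.

*Counting the nodes.* Every column $x_i$ of an expanded node has $f(\{x_i\})\le e^*$. By (12), $H_{\{x_i\}}\ge0$. Dropping the negative terms with $b>r+1$ gives

$$\hat\lambda_{r+1}\frac{n^2}{L^2}\,\xi_{i,r+1}^2\le C\sum_{b\le r}\xi_{ib}^2 .$$

Since $\hat\lambda_{r+1}\ge c/2$, it follows that $|\omega_0(i)|\le CL(1+|Y_i|)/n$. The number $J$ of indices satisfying this last inequality has expectation at most $CL$, and $N\le(1+J)^k$. Choose $K$ large in terms of $\delta$ and apply Markov's inequality to $J$. ∎
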